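# Decoupled Greedy Learning Catches Up with Sequential Training in Square-Root-of-Depth Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Greedy Learning (DGL) trains the $J$ modules of a network simultaneously, in the hope of matching sequential greedy training $J$ times sooner. We ask how soon the sequential solution can in fact be reached, and answer the question for residual modules whose greedy problem is a proximal step of a convex function. With one local solve per module and round, the optimal number of rounds for accuracy $\varepsilon$ is $(1+o(1))\sqrt{2J\log(1/\varepsilon)}$ when $1\ll\log(1/\varepsilon)\ll J$. With one gradient per module and round, and smoothness constants $L_j\ge1$, it is $\Theta\big(\sqrt{\sum_jL_j\log(1/\varepsilon)}+\sqrt{\max_jL_j}\,\log(1/\varepsilon)\big)$. The optimal algorithms use no feedback, only a buffer that each module blends into its forward pass. The lower bounds hold for all randomized algorithms with unrestricted communication. Without the buffer, constant-step DGL tuned to the same speed can produce activations of size $e^{\Omega(\sqrt J)}$.

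## 1 Introduction

Greedy layer-wise training fits one module at a time to a local objective (Bengio et al., 2007). Belilovsky et al. (2020) proposed to solve the same local problems concurrently, with each module reading the current output of its predecessor. The resulting method, DGL, removes update locking and keeps $J$ workers busy. On a six-layer network they observed that it quickly catches up with sequential training.

This observation leaves open how the time to catch up grows with depth. A deep module spends its early rounds fitting inputs that will later change. If that work is reusable, the time should be that of the slowest module. If it is wasted, the time should be the sum over all modules. The original analysis does not decide between the two, since it takes the convergence of the previous module as a hypothesis.

We show that for convex residual modules the answer lies in between. Up to logarithmic factors, if module $j$ alone costs $\tau_j$ rounds, the whole network costs $(\sum_j\tau_j^2)^{1/2}$. For modules of equal cost, the best speed-up that can be guaranteed is therefore of order $\sqrt J$. With local solves, the upper bound needs no smoothness, strong convexity, strict contraction or similarity between modules. In particular, a composition of $J$ projections onto arbitrary closed convex sets with a known common point can be evaluated to fixed relative accuracy in $O(\sqrt J)$ parallel rounds.

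Sec. 2 gives the model and two buffered forms of DGL. Sec. 3 states their rates and the matching lower bounds. Sec. 4 examines what happens without the buffer, or without the proximal structure. Our results concern full-batch training of convex modules. They do not cover general CNNs, and we report no experiments.

## 2 Buffered Decoupled Greedy Learning

### 2.1 Preliminaries

Let $x_j\in\mathbb R^d$ describe the state of the network after module $j$, on the whole training set. The modules are residual: $x_j=x_{j-1}-u_j$, where $x_0$ is given and $u_j$ is the output of a trainable branch. Write $\operatorname{prox}_f(x)=\arg\min_z f(z)+\frac12\|z-x\|^2$.

**Assumption 1** (Proximal modules). There are closed proper convex functions $f_j$ such that greedy training of module $j$ on input $x$ produces the output $\operatorname{prox}_{f_j}(x)$.

Sequential training thus gives
$$x_0^*=x_0,\qquad x_j^*=\operatorname{prox}_{f_j}(x_{j-1}^*),\qquad u_j^*=x_{j-1}^*-x_j^*\in\partial f_j(x_j^*).$$

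**Example A: arbitrary features, squared loss.** Let $x_0$ be the targets and $x_j$ the prediction residual. Module $j$ has a fixed feature matrix $\Phi_j$, outputs $u_j=\Phi_j\theta_j$, and solves
$$\min_{\theta_j}\ \tfrac12\|x_{j-1}-\Phi_j\theta_j\|^2+\rho_j(\theta_j).$$
The penalty is closed and convex, satisfies $\rho_j\ge\rho_j(0)=0$, and is either zero or coercive. Moreau's decomposition gives Assumption 1 with $f_j(x)=\rho_j^*(\Phi_j^\top x)$, where $\rho_j^*$ is the convex conjugate. For weight decay $\rho_j=\frac{\lambda_j}2\|\cdot\|^2$, the gradient of $f_j$ has Lipschitz constant $L_j=\|\Phi_j\|^2/\lambda_j$, and the local condition number is at most $1+L_j$.

**Example B: shared features, arbitrary convex losses.** Let the representation at depth $j$ be $\Phi(\theta_1+\dots+\theta_j)$. Module $j$ minimizes a convex loss $\mathcal L_j$ of this representation plus $\frac{\lambda_j}2\|\theta_j\|^2$. For instance, $\mathcal L_j$ may be the cross-entropy of a fixed linear head specific to the module. Take $x_j=\theta_1+\dots+\theta_j$ and $f_j(x)=\mathcal L_j(\Phi x)/\lambda_j$. For $\Phi=I$ this is the transport-regularized objective of Karkar et al. (2023), with fixed heads and fully expressive modules.

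**Rounds and error.** In one *round*, every module answers one query, and all queries are chosen before the round starts. A *local solve* returns $\operatorname{prox}_{\tau f_j}(x)$ for a chosen $x$ and $\tau>0$. A *gradient* query returns $\nabla f_j(x)$. In the examples these are one local training run and one pass over the data, respectively. We count only rounds, which is appropriate when this work dominates the latency of forwarding.

An algorithm ends by returning branch outputs $\bar u_1,\dots,\bar u_J$. We compare the resulting ordinary network, with no buffers, to the sequential one at every depth:
$$\operatorname{err}=\max_{k\le J}\Big\|x_0-\sum_{j\le k}\bar u_j-x_k^*\Big\|.$$

### 2.2 Optimization with Local Solves

In Alg. 1 each module keeps a buffer $s_j\in\mathbb R^d$. Line 1 makes no query, so the next module can start immediately and all $J$ solves run concurrently. Nothing is sent backward.

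> **Algorithm 1: Buffered DGL with local solves**
>
> **Input:** $\gamma\in(0,1)$ and integers $T,W\ge1$. **Initialize** $s_j^0=0$, and let $x_0^t=x_0$.
>
> For $t=1,\dots,T+W$ and $j=1,\dots,J$:
> 1. $x_j^t=(x_{j-1}^t+\gamma s_j^{t-1})/(1+\gamma)$. Send $x_j^t$ to module $j+1$.
> 2. $w_j^t=2x_j^t-s_j^{t-1}$ and $u_j^t=\gamma\big(w_j^t-\operatorname{prox}_{f_j/\gamma}(w_j^t)\big)$.
> 3. $s_j^t=w_j^t-2u_j^t/\gamma$.
>
> **Return** $\bar u_j=\frac1W\sum_{t=T+1}^{T+W}u_j^t$.

In Example A, line 2 fits the module to the target $\gamma w_j^t$ with penalty $\gamma\rho_j$. In both examples, the final average is an average of weights.

### 2.3 Optimization with Gradient Steps

When $\nabla f_j$ is $L_j$-Lipschitz, the solve can be replaced by a single gradient.

> **Algorithm 2: Buffered DGL with gradient steps**
>
> **Input:** $\eta\in(0,1)$ and integers $T,W\ge1$. Set $q=1-\eta$ and $\gamma_j=\eta L_j$.
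> **Initialize** $s_j^0=y_j^0=0$ and $g_j^0=\nabla f_j(0)$, and let $x_0^t=x_0$.
>
> For $t=1,\dots,T+W$ and $j=1,\dots,J$:
> 1. $x_j^t=(x_{j-1}^t-g_j^{t-1}+\gamma_js_j^{t-1})/(1+\gamma_j)$. Send $x_j^t$ to module $j+1$.
> 2. $y_j^t=qy_j^{t-1}+\eta x_j^t$ and $g_j^t=\nabla f_j(y_j^t)$.
> 3. $s_j^t=x_j^t-\frac q{\gamma_j}(g_j^t-g_j^{t-1})$ and $u_j^t=qg_j^t+\eta g_j^{t-1}$.
>
> **Return** $\bar u_j=\frac1W\sum_{t=T+1}^{T+W}u_j^t$.

To see the relation to DGL, take Example A with weight decay and put $\theta_j^t=\Phi_j^\top y_j^t/\lambda_j$. The iteration becomes
$$x_j^t=\frac{x_{j-1}^t-\Phi_j\big(\theta_j^{t-1}+q(\theta_j^{t-1}-\theta_j^{t-2})\big)+\gamma_jx_j^{t-1}}{1+\gamma_j},\qquad
\theta_j^t=\theta_j^{t-1}-\frac\eta{\lambda_j}\big(\lambda_j\theta_j^{t-1}-\Phi_j^\top x_j^t\big).$$
The weight update is the usual local gradient step. Only the forward pass differs from synchronous DGL: it uses extrapolated weights and blends in the output stored during the previous epoch.

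## 3 Theoretical Analysis

All proofs are in the Appendix. Define
$$\varphi_j(y)=f_j(y)-f_j(x_j^*)-\langle u_j^*,y-x_j^*\rangle\ge0.$$

**Assumption 2** (Scale). $\|x_j^*\|\le D$ for $0\le j\le J$, and $\sum_j\|u_j^*\|^2\le D^2$.

**Assumption 3** (Smoothness, for gradient queries only). $\nabla f_j$ is $L_j$-Lipschitz with $L_j\ge1$, and $\sum_j\varphi_j(0)\le D^2$.

The conditions involving $D$ only fix the unit of accuracy. In Example A they hold with $D=\|x_0\|$, whatever the depth. Indeed, there $0$ minimizes $f_j$, so $\varphi_j(0)\le\langle u_j^*,x_j^*\rangle$ and
$$\|x_{j-1}^*\|^2\ge\|x_j^*\|^2+\|u_j^*\|^2+2\varphi_j(0).$$
We write $\ell=\log(1/\varepsilon)$, $\Lambda=\sum_jL_j$, $L=\max_jL_j$ and $e_j^t=x_j^t-x_j^*$.

### 3.1 Upper Bounds

Both algorithms satisfy the same energy inequality. For Alg. 1, set
$$q=\tfrac{1-\gamma}{1+\gamma},\quad \mu_j=\gamma^2,\quad c_j=\tfrac\gamma2,\quad s_j^*=x_j^*-\tfrac{u_j^*}\gamma,\quad V_j^t=\tfrac{\gamma(1+\gamma)}2\|s_j^t-s_j^*\|^2.$$
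For Alg. 2, set
$$q=1-\eta,\quad \mu_j=\tfrac{\eta^2L_j}q,\quad c_j=\gamma_j,\quad s_j^*=x_j^*,\quad V_j^t=\tfrac{\gamma_j}q\|s_j^t-s_j^*\|^2+\tfrac2\eta\varphi_j(y_j^t).$$
In both cases $V_j^t\ge c_j\|s_j^t-s_j^*\|^2$.

**Lemma 3.1.** *Under Assumption 1, and Assumption 3 for Alg. 2, for all $j$ and $t\ge1$,*
$$V_j^t+(1-\mu_j)\|e_j^t\|^2\le qV_j^{t-1}+\|e_{j-1}^t\|^2,\tag{1}$$
$$u_j^t=x_{j-1}^t-x_j^t-c_j(s_j^t-s_j^{t-1}).\tag{2}$$

The gain per round, $1-q$, is of first order in $\gamma$ or $\eta$. The loss per module, $\mu_j$, is of second order. This difference produces the square root.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose all $\mu_j<1$. Let $C=\sum_jc_j$ and $E=q^T\sum_jV_j^0\big/\prod_j(1-\mu_j)$. Then $\sum_{t>T}\|e_k^t\|^2\le E$ for every $k$, and*
$$\operatorname{err}\le\Big(\frac1{\sqrt W}+\frac{2\sqrt C}W\Big)\sqrt E.$$

**Proposition 3.1** (Local solves). *Under Assumptions 1 and 2, let $\sqrt J\le T<J$, $\gamma=T/J$ and $W=\lceil\sqrt J\rceil$. Then Alg. 1 satisfies*
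$$\operatorname{err}^2\le12\Big(1+\frac{T^2}J\Big)e^{-T^2/J}D^2.$$

**Proposition 3.2** (Gradients). *Under Assumptions 1–3, let $\ell\ge1$ and*
$$\eta=\min\Big\{\sqrt{\ell/\Lambda},\ \frac1{2\sqrt L}\Big\},\qquad T=\lceil10\ell/\eta\rceil,\qquad W=\lceil1/\eta\rceil.$$
*Then Alg. 2 satisfies $\operatorname{err}\le\varepsilon D$.*

### 3.2 Lower Bounds

We now allow any randomized algorithm, with unlimited computation and communication between rounds. In particular, it may use feedback. It knows $x_0$, $J$, $D$ and the $L_j$, and learns about the $f_j$ only through queries. We say that it has *accuracy $\varepsilon$* if $\mathbb E\operatorname{err}^2\le\varepsilon^2D^2$ on every instance, in every dimension. Let
$$\pi_n=\binom{2J}{J+n}\Big/\binom{2J}J,$$
which is zero for $n>J$.

**Proposition 3.3.** *If an algorithm has accuracy $\varepsilon$ after $T$ rounds of local solves, then $\pi_{T+\lceil\sqrt J\rceil}\le4\varepsilon^2$.*

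**Proposition 3.4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $L_1,\dots,L_J\ge1$ and $\varepsilon\le\varepsilon_0$, accuracy $\varepsilon$ requires at least $c(\sqrt{\Lambda\ell}+\sqrt L\,\ell)$ rounds of gradients.*

Both bounds already hold for least-squares instances of Example A. Let $R_{\rm solve}$ and $R_{\rm grad}$ be the least numbers of rounds that give accuracy $\varepsilon$.

**Corollary 3.1** (Square-root law). *For $\varepsilon$ below an absolute constant,*
$$R_{\rm solve}=\Theta\big(\min\{J,\sqrt{J\ell}\}\big),\qquad R_{\rm grad}=\Theta\big(\sqrt{\Lambda\ell}+\sqrt L\,\ell\big),$$
*with absolute implied constants. If $\ell\to\infty$ and $\ell/J\to0$, then*
$$R_{\rm solve}=(1+o(1))\sqrt{2J\ell}.$$

Sequential training takes $J$ rounds of solves. With accelerated gradient descent it takes $\sum_j\sqrt{L_j}$ rounds of gradients, up to logarithms, and decoupling replaces this by $\sqrt{\sum_jL_j}$. Feedback cannot improve either order. For local solves, it cannot improve the leading constant either.

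## 4 Comparisons

**Comparison to DGL without a buffer.** Take the scalar instance of Example A with $x_0=1$, $\Phi_j=1$ and $\rho_j=0$. Synchronous DGL forwards $x_j^t=x_{j-1}^t-\theta_j^t$, and the negative local gradient is $x_j^t$. Let each module use a time-invariant linear optimizer,
$$\theta_j^t=\sum_{i=1}^tk_{j,i}\,x_j^{t-i},\qquad t\ge0.$$
This includes gradient descent, heavy ball and Nesterov momentum with constant, module-specific parameters. Let $r_j^t$ be the output that module $j$ would produce on the constant input $1$.

**Proposition 4.1.** *Suppose that, for every $j$, $|r_j^t|\le1$ for all $t$ and $|r_j^t|\le\frac14$ for all $t\ge T$. Then*
$$\sup_t|x_J^t|\ge\frac{\exp\big(J/(88T)\big)}{16T}.$$

For gradient descent with step $\alpha\in(0,1]$, one may take $T=\lceil2/\alpha\rceil$. Within this class, polynomially bounded activations force $T=\Omega(J/\log J)$, which is almost no speed-up. Choosing $T=O(\sqrt J)$ produces activations of size $e^{\Omega(\sqrt J)}$. By contrast, at fixed accuracy all activations of Alg. 1 have norm $O(J^{1/4})D$, as shown after the proof of Proposition 3.1.

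**Module-specific features and heads.** Example A shares the loss across modules, and Example B shares the features. If neither is shared, Assumption 1 can fail and the speed-up can vanish.

**Proposition 4.2.** *There is a family of residual linear modules with quadratic local losses, with $\|x_j^*\|=1$ and $\sum_j\|u_j^*\|^2=2J$, on which any algorithm needs $J$ rounds of exact local training to guarantee $\mathbb E\operatorname{err}^2\le\frac12$.*

Under Assumption 1, the same scale and error would require only $O(\sqrt{J\log J})$ rounds.

## 5 Related work

The closest work is the analysis of DGL by Belilovsky et al. (2020; 2021). It allows non-convex losses and stochastic gradients, but assumes summable upstream drift and gives no explicit dependence on depth. Those papers use replay buffers to tolerate delays, whereas our buffer stabilizes a synchronous iteration. Wu et al. (2026) study concurrent Forward-Forward training with step sizes $O(1/J)$ and prove linear convergence to a plateau. Shen and Chen (2022) and Zeng and Doan (2024) obtain rates for coupled sequences under strong monotonicity, with emphasis on the dependence on accuracy. The view of greedy modules as proximal steps is taken from Karkar et al. (2023). We know of no earlier matching bounds in depth for reaching the sequential solution.

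Our problem is also one of evaluating a recursion in parallel. Jacobi iteration can need $J$ rounds (Song et al., 2021). Gonzalez et al. (2025) obtain polylogarithmic time for smooth recursions with negative Lyapunov exponent, using Jacobians. Proximal maps need be neither smooth nor strictly contracting. Parallel-in-time solvers treat linear parabolic equations (Neumüller and Smears, 2018) and optimization iterations for a fixed objective (Araújo et al., 2026). For powers of a single symmetric matrix, a square-root saving by Chebyshev polynomials is classical (Sachdeva and Vishnoi, 2014). Proposition 3.1 gives the same saving for distinct nonlinear maps. Colin et al. (2019) give limits for pipelines that optimize the end-to-end objective.

Our tools come from several sources. Alg. 1 is Peaceman–Rachford splitting (Lions and Mercier, 1979) applied to the whole chain. Alg. 2 adapts the primal–dual methods of Chambolle and Pock (2011) and Lan and Zhou (2018). The weights in Lemma 3.2 are a discrete Bielecki norm, and Revay et al. (2020) use splitting in weighted norms to evaluate equilibrium networks.

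Proposition 3.3 is a least-squares form of the approximate degree bound for OR (Nisan and Szegedy, 1994; Buhrman et al., 1999). Hiding an instance by a random rotation is standard in oracle complexity; see Woodworth et al. (2018). Proposition 4.1 follows the Bode-integral argument for vehicle strings (Seiler et al., 2004). A root-sum-square law also governs quantum search with variable query times (Ambainis, 2008).

## 6 Conclusion

For proximal modules, decoupled training reaches the sequential greedy solution in a number of rounds proportional to the square root of the depth, and no algorithm can guarantee better. A forward buffer suffices to attain this rate. The corresponding questions for mini-batch gradients, trainable auxiliary heads and features that depend on upstream weights remain open.

## References

- Ambainis, A. Quantum search with variable times. *STACS*, 2008.
- Araújo, G. H. M., Krzysik, O. A., De Sterck, H. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
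- Belilovsky, E., Eickenberg, M., Oyallon, E. Decoupled greedy learning of CNNs. *ICML*, 2020. arXiv:1901.08164.
- Belilovsky, E., Leconte, L., Caccia, L., Eickenberg, M., Oyallon, E. Decoupled greedy learning of CNNs for synchronous and asynchronous distributed learning. arXiv:2106.06401, 2021.
- Bengio, Y., Lamblin, P., Popovici, D., Larochelle, H. Greedy layer-wise training of deep networks. *NIPS 19*, 2007.
- Buhrman, H., Cleve, R., de Wolf, R., Zalka, C. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- Chambolle, A., Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
- Colin, I., Dos Santos, L., Scaman, K. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.
- Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K., Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
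- Karkar, S., Ayed, I., de Bézenac, E., Gallinari, P. Module-wise training of neural networks via the minimizing movement scheme. *NeurIPS*, 2023.
- Koekoek, R., Lesky, P., Swarttouw, R. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.
- Lan, G., Zhou, Y. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- Lions, P.-L., Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Neumüller, M., Smears, I. Time-parallel iterative solvers for parabolic evolution equations. arXiv:1802.08126, 2018.
- Nisan, N., Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Revay, M., Wang, R., Manchester, I. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.
- Sachdeva, S., Vishnoi, N. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
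- Seiler, P., Pant, A., Hedrick, K. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control*, 2004.
- Shen, H., Chen, T. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
- Song, Y., Meng, C., Liao, R., Ermon, S. Accelerating feedforward computation via parallel nonlinear equation solving. *ICML*, 2021.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222, 2018.
- Wu, Z., Liu, H., Chen, T. The price of locality: why Forward-Forward underperforms backpropagation? arXiv:2609.33240, 2026.
- Zeng, S., Doan, T. Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767, 2024.

## A Proofs

### A.1 Upper Bounds

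**Proof of Lemma 3.1.** Fix $j$ and $t$, and drop the index $j$. Write $x=x_j^t$, $x_-=x_{j-1}^t$, $e=e_j^t$, $e_-=e_{j-1}^t$ and $\tilde s^t=s^t-s^*$.

*Algorithm 1.* Let $w^*=x^*+u^*/\gamma$ and $\tilde w=w^t-w^*$. Since $u^*\in\partial f(x^*)$, we have $\operatorname{prox}_{f/\gamma}(w^*)=x^*$. The reflection $2\operatorname{prox}_{f/\gamma}-I$ is nonexpansive, and it maps $w^t$ to $s^t$ and $w^*$ to $s^*$. Hence $\|\tilde s^t\|\le\|\tilde w\|$.

Line 1 and the definition of $w^t$ also hold for the starred quantities. Subtracting gives
$$e=\tfrac12(\tilde w+\tilde s^{t-1}),\qquad e_-=\tfrac12\big((1+\gamma)\tilde w+(1-\gamma)\tilde s^{t-1}\big).$$
On expanding the squares, the cross terms cancel:
$$\|e_-\|^2-(1-\gamma^2)\|e\|^2=\tfrac{\gamma(1+\gamma)}2\|\tilde w\|^2-\tfrac{\gamma(1-\gamma)}2\|\tilde s^{t-1}\|^2\ge V^t-qV^{t-1}.$$
This is (1). Line 1 gives $x_--x=\gamma(x-s^{t-1})$, and lines 2 and 3 give $\frac\gamma2(s^t-s^{t-1})=\gamma(x-s^{t-1})-u^t$. Together these give (2).

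*Algorithm 2.* Let $\Delta=g^t-g^{t-1}$ and $\varphi^t=\varphi(y^t)$. Line 1 reads
$$x_--x=\gamma(x-s^{t-1})+g^{t-1}.\tag{3}$$
Subtracting $\gamma(s^t-s^{t-1})$ leaves $\gamma(x-s^t)+g^{t-1}=q\Delta+g^{t-1}=u^t$, which is (2).

Next, (3) gives $e_--e=\gamma(e-\tilde s^{t-1})+(g^t-u^*)-\Delta$. Take the inner product with $2e$. Using $2\langle e_-,e\rangle\le\|e_-\|^2+\|e\|^2$ and the same bound for $2\langle\tilde s^{t-1},e\rangle$, we get
$$\|e_-\|^2-\|e\|^2\ge\gamma\|e\|^2-\gamma\|\tilde s^{t-1}\|^2+2\langle g^t-u^*,e\rangle-2\langle\Delta,e\rangle.\tag{4}$$
The function $\varphi$ is convex, vanishes at $x^*$, and has $L_j$-Lipschitz gradient with $\nabla\varphi(y^t)=g^t-u^*$. Therefore (Nesterov, 2004, Thm. 2.1.5)
$$\langle g^t-u^*,y^t-x^*\rangle\ge\varphi^t,\qquad\langle g^t-u^*,y^t-y^{t-1}\rangle\ge\varphi^t-\varphi^{t-1}+\frac{\|\Delta\|^2}{2L_j}.$$
Line 2 gives $e=(y^t-x^*)+\frac q\eta(y^t-y^{t-1})$. Since $\gamma=\eta L_j$, it follows that
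$$2\langle g^t-u^*,e\rangle\ge\tfrac2\eta(\varphi^t-q\varphi^{t-1})+\tfrac q\gamma\|\Delta\|^2.$$
Line 3 gives
$$\tfrac q\gamma\|\Delta\|^2-2\langle\Delta,e\rangle=\tfrac\gamma q\|\tilde s^t\|^2-\tfrac\gamma q\|e\|^2.$$
Substituting both into (4) yields
$$\|e_-\|^2-\|e\|^2\ge V^t-qV^{t-1}-\big(\tfrac\gamma q-\gamma\big)\|e\|^2.$$
As $\gamma/q-\gamma=\mu_j$, this is (1). ∎

**Proof of Lemma 3.2.** Fix $k$. Put $\omega_j=\prod_{i<j}(1-\mu_i)$ and $\mathcal E^t=\sum_{j\le k}\omega_jV_j^t$. Multiply (1) by $\omega_j$ and sum over $j\le k$. The error terms telescope and $e_0^t=0$, so
$$\mathcal E^t+\omega_{k+1}\|e_k^t\|^2\le q\,\mathcal E^{t-1}.$$
All weights lie in $[\omega_{J+1},1]$. Hence $\sum_{j\le k}V_j^t\le E$ for $t\ge T$. Summing the last display over $t>T$ gives $\sum_{t>T}\|e_k^t\|^2\le E$.

Now sum (2) over $j\le k$ and average over the last $W$ rounds:
$$x_0-\sum_{j\le k}\bar u_j-x_k^*=\frac1W\sum_{t=T+1}^{T+W}e_k^t+\frac1W\sum_{j\le k}c_j(s_j^{T+W}-s_j^T).$$
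By Cauchy–Schwarz, the first term has norm at most $\sqrt{E/W}$. The same inequality gives $\sum_{j\le k}c_j\|s_j^t-s_j^*\|\le\sqrt{CE}$ for $t\ge T$. So the second term has norm at most $2\sqrt{CE}/W$. ∎

**Proof of Proposition 3.1.** Let $a=T^2/J=\gamma^2J$. Assumption 2 gives
$$\sum_jV_j^0\le\gamma\sum_j\|x_j^*-u_j^*/\gamma\|^2\le\frac{2(1+a)D^2}\gamma.$$
Since $T=\gamma J$,
$$\frac{q^T}{(1-\gamma^2)^J}=\exp\Big(-J\big[(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)\big]\Big)\le e^{-a},$$
because the bracket equals $\sum_{i\ge1}\gamma^{2i}/(i(2i-1))$. Finally, $C=\gamma J/2$ and $\gamma\ge J^{-1/2}$, so
$$\Big(\frac1{\sqrt W}+\frac{2\sqrt C}W\Big)^2\le2(J^{-1/2}+2\gamma)\le6\gamma.$$
Lemma 3.2 gives the claim. ∎

The first conclusion of Lemma 3.2 also holds with $0$ in place of $T$. It gives
$$\|e_k^t\|^2\le2(1+a)\sqrt J\,(1-a/J)^{-J}D^2$$
for all $k$ and $t$, which is the activation bound quoted in Sec. 4.

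**Proof of Proposition 3.2.** We have $q\ge\frac12$, $\mu_j\le2\eta^2L_j\le\frac12$ and $\eta^2\Lambda\le\ell$. Using $(1-\mu)^{-1}\le e^{2\mu}$ on $[0,\frac12]$,
$$\prod_j(1-\mu_j)^{-1}\le e^{4\ell},\qquad\sum_jV_j^0\le\Big(2\eta\Lambda+\frac2\eta\Big)D^2\le\frac{4\ell D^2}\eta.$$
Since $C=\eta\Lambda$,
$$\Big(\frac1{\sqrt W}+\frac{2\sqrt C}W\Big)^2\le\eta(1+2\sqrt\ell)^2\le9\eta\ell.$$
Also $q^T\le e^{-10\ell}$. Lemma 3.2 gives $\operatorname{err}^2\le36\ell^2e^{-6\ell}D^2\le e^{-2\ell}D^2$, as $36\ell^2\le e^{4\ell}$ for $\ell\ge1$. ∎

### A.2 Lower Bounds

Call an instance *linear* if its greedy maps are linear and module $j$ answers each query $x$ by $K_jx$, for a fixed matrix $K_j$. Let $\mathcal K_T$ be the span of the vectors $K_{j_1}\cdots K_{j_t}x_0$ with $0\le t\le T$.

The $N$-fold copy of such an instance acts column by column on $d\times N$ matrices, with losses summed over columns. Its input is $x_0a^\top$ for a fixed unit vector $a\in\mathbb R^N$, and its greedy output is $x_J^*a^\top$. For the instances below, copying and rotating preserve $D$ and the $L_j$.

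**Lemma A.1.** *For every linear instance, every $T$-round algorithm and every $N$, some rotation of the $N$-fold copy gives*
$$\mathbb E\operatorname{err}^2\ge\Big(1-\frac{d(JT+1)}N\Big)\operatorname{dist}(x_J^*,\mathcal K_T)^2.$$

**Proof.** It suffices to prove the bound on average over a Haar-distributed orthogonal map $O$, with the random seed of the algorithm fixed. Treat its output $\hat x=O(x_0a^\top)-\sum_j\bar u_j$ as one last query.

We reveal $O$ gradually, starting with the image of $x_0a^\top$. In each round we first reveal the preimages $O^{-1}z$ of all queries $z$. We then reveal the images of the unrotated answers $K_jO^{-1}z$. Let $\mathcal S$ be the span of the unrotated vectors revealed so far. At each step we reveal the image or preimage of a vector determined by the past. So, given the past, $O$ remains uniform among orthogonal maps with the revealed restriction to $\mathcal S$.

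Consequently, the preimage of a new query is a known element of $\mathcal S$ plus a uniform point on a sphere in $\mathcal S^\perp$. We generate that point by projecting a fresh standard Gaussian matrix onto $\mathcal S^\perp$ and rescaling. Draw these $JT+1$ Gaussian matrices in advance. Let $U\subset\mathbb R^N$ be the span of their rows, and let $\mathcal G$ be the space of matrices whose rows all lie in $U$.

Since $K_j\mathcal G\subset\mathcal G$ and $K_j\mathcal K_t\subset\mathcal K_{t+1}$, induction shows that $\mathcal S\subset\mathcal K_ta^\top+\mathcal G$ after round $t$. Thus $O^{-1}\hat x=va^\top+G$ for some $v\in\mathcal K_T$ and $G\in\mathcal G$. Let $b$ be the projection of $a$ onto $U^\perp$. Then
$$(O^{-1}\hat x-x_J^*a^\top)\,b=\|b\|^2(v-x_J^*),$$
so $\operatorname{err}\ge\|b\|\operatorname{dist}(x_J^*,\mathcal K_T)$. The law of $U$ is rotation invariant and $\dim U\le d(JT+1)$. Hence $\mathbb E\|b\|^2\ge1-d(JT+1)/N$. ∎

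Letting $N\to\infty$, accuracy $\varepsilon$ implies $\operatorname{dist}(x_J^*,\mathcal K_T)\le\varepsilon D$ on each of the linear instances used next.

**Lemma A.2.** *Let $\delta_n$ be the minimum of $\sum_{m=1}^JQ(m)^2$ over polynomials $Q$ of degree at most $n$ with $Q(0)=1$. Then $\delta_n=\pi_{n+1}/(1-\pi_{n+1})$. Moreover,*
$$\log\frac1{\pi_n}\ge\frac{2n^2}{2J+1}\quad(n\le J),\qquad\log\frac1{\pi_n}\le\frac{n^2J}{J^2-n^2}\quad(n<J).\tag{5}$$

**Proof.** The discrete Chebyshev polynomials $P_0,\dots,P_J$ are orthogonal for counting measure on $\{0,\dots,J\}$. With the normalization $P_i(0)=1$, their squared norms are
$$h_i=\frac{(J-i)!\,(J+i+1)!}{(2i+1)\,J!^2}$$
(Koekoek et al., 2010, §9.5, with $\alpha=\beta=0$). From $\pi_i=J!^2/((J-i)!(J+i)!)$ we get $1/h_i=\pi_i-\pi_{i+1}$.

For $n\le J$, expand $Q$ in this basis. By Cauchy–Schwarz, the minimum of $\sum_{m=0}^JQ(m)^2$ is $1/\sum_{i\le n}h_i^{-1}=1/(1-\pi_{n+1})$. Subtracting $Q(0)^2=1$ gives the formula for $\delta_n$. For $n>J$ both sides vanish.

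For (5), put $\xi_i=(2i-1)/(2J+1)$. Then $\log(1/\pi_n)=\sum_{i=1}^n\log\frac{1+\xi_i}{1-\xi_i}$. Each term lies between $2\xi_i$ and $2\xi_i/(1-\xi_i^2)$. Both bounds follow from $\sum_{i\le n}2\xi_i=2n^2/(2J+1)$ and $\xi_i\le n/J$. ∎

**Proof of Proposition 3.3.** Index the coordinates by $z\in\{0,1\}^J$, and let $|z|$ be the number of ones. In Example A, take $\rho_j=0$ and let the columns of $\Phi_j$ be the coordinate vectors with $z_j=1$. For every $\tau$, the map $\operatorname{prox}_{\tau f_j}$ multiplies coordinate $z$ by $1-z_j$. Thus $x_J^*(z)=x_0(z)\mathbf 1_{z=0}$, and $\mathcal K_T$ consists of the vectors $p(z)x_0(z)$ with $p$ a polynomial of degree at most $T$.

Let $S=\lceil\sqrt J\rceil-1$. We have $0<\pi_{S+1}\le\frac12$, directly for $J=1$ and by (5) for $J\ge2$. So $0<\delta_S\le1$. Let $A$ be a polynomial attaining $\delta_S$, and define a unit vector $x_0$ by
$$x_0(0)^2=\frac12,\qquad x_0(z)^2=\frac{A(|z|)^2}{2\delta_S\binom J{|z|}}\quad(z\ne0).$$

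Given $p$, let $\bar p(m)$ be its average over $|z|=m$. This is the Minsky–Papert symmetrization. A product of $i$ distinct variables averages to $\binom mi/\binom Ji$, so $\bar p$ is a polynomial of degree at most $T$ with $\bar p(0)=p(0)$. Write $\beta=\pi_{S+T+1}\le\delta_{S+T}$. Jensen's inequality and Lemma A.2, applied to $A\bar p$, give
$$\|px_0-x_J^*\|^2\ge\frac{(p(0)-1)^2}2+\frac1{2\delta_S}\sum_{m=1}^JA(m)^2\bar p(m)^2\ge\frac{(p(0)-1)^2+\beta p(0)^2}2\ge\frac\beta{2(1+\beta)}\ge\frac\beta4.$$
Lemma A.1 with $D=1$ finishes the proof. ∎

**Proof of Proposition 3.4.** Suppose $T\ge1$ rounds give accuracy $\varepsilon$. The bound we obtain exceeds $1$ for small $\varepsilon$, so it also excludes $T=0$.

*Reduction to uniform approximation.* Take $f_j(x)=\frac{L_j}2\langle x,Kx\rangle$, with $K$ diagonal and entries in $[0,1]$. This is Example A with $\Phi_j=K^{1/2}$ and $\lambda_j=1/L_j$. Then
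$$x_J^*=F(K)x_0,\qquad F(h)=\prod_j(1+L_jh)^{-1},\qquad\mathcal K_T=\{p(K)x_0:\deg p\le T\}.$$
Let $E_T$ be the best uniform error in approximating $F$ on $[0,1]$ with degree $T$. By Chebyshev's alternation theorem, there are $T+2$ points $h_i$ and weights $\nu_i$ with $\sum_i|\nu_i|=1$ such that $\sum_i\nu_i(F-p)(h_i)=E_T$ for every $p$ of degree at most $T$. Choose $K=\operatorname{diag}(h_i)$ and $x_0=(\sqrt{|\nu_i|})_i$. Cauchy–Schwarz gives $\operatorname{dist}(x_J^*,\mathcal K_T)\ge E_T$. By Lemma A.1, $E_T\le\varepsilon$.

*Reduction to a tail probability.* Define $\sigma_j>0$ by $\sinh(\sigma_j/2)=L_j^{-1/2}$. Let the $Z_j$ be independent integer random variables with $\mathbb P(Z_j=n)\propto e^{-\sigma_j|n|}$, and let $Z=\sum_jZ_j$. Summing geometric series gives
$$F(\sin^2(\omega/2))=\mathbb E\,e^{i\omega Z}.$$
The de la Vallée Poussin operator has Fourier multipliers equal to $1$ for $|n|\le T$, equal to $0$ for $|n|\ge2T$, and linear in between. It fixes trigonometric polynomials of degree $T$ and has norm at most $3$ in the uniform norm. It therefore changes $F(\sin^2(\omega/2))$ by at most $4E_T$. Evaluating at $\omega=0$ gives
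$$\mathbb P(|Z|\ge2T)\le4\varepsilon.\tag{6}$$

*The term $\sqrt L\,\ell$.* Choose $j$ with $L_j=L$, so that $\sigma_j\le2/\sqrt L$. By symmetry and independence,
$$\mathbb P(|Z|\ge2T)\ge\mathbb P(Z_j\ge2T)\ge\tfrac12e^{-4T/\sqrt L}.$$
With (6), this gives $T\ge\frac14\sqrt L\log\frac1{8\varepsilon}$. If $L\ell\ge\Lambda$, the proposition follows.

*The term $\sqrt{\Lambda\ell}$.* If $L\ell<\Lambda$, set $\sigma=\sqrt{\ell/(8\Lambda)}$, so that $L\sigma^2\le\frac18$. The moment generating function of $Z$ is
$$M(\sigma)=\prod_j\big(1-L_j\sinh^2(\sigma/2)\big)^{-1}\ge e^{\Lambda\sigma^2/4}=e^{\ell/32}.$$
Since $L_j\sinh^2\sigma\le2L_j\sigma^2\le\frac14$, we also have $M(2\sigma)\le e^{4\Lambda\sigma^2}=e^{\ell/2}$. Splitting at $Z=2T$, then using Cauchy–Schwarz and (6),
$$e^{\ell/32}\le M(\sigma)\le e^{2\sigma T}+\sqrt{4\varepsilon M(2\sigma)}\le e^{2\sigma T}+2\varepsilon^{1/4}.$$
For $\varepsilon$ below an absolute constant this forces $2\sigma T\ge\ell/64$, that is, $T\ge\sqrt{8\Lambda\ell}/128$. ∎

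**Proof of Corollary 3.1.** Alg. 2 uses $T+W+1=O(\ell/\eta)$ rounds, including initialization. Propositions 3.2 and 3.4 therefore give the order of $R_{\rm grad}$.

For local solves, the bound of Proposition 3.1 is at most $\varepsilon^2D^2$ for some $T=\big\lceil\sqrt{J(2\ell+O(\log\ell))}\,\big\rceil$. If $T+\lceil\sqrt J\rceil\ge J$, we train sequentially instead. This gives both upper bounds.

Conversely, put $n=R_{\rm solve}+\lceil\sqrt J\rceil$ and $\lambda=2\ell-\log4$. Proposition 3.3 and (5) give $n^2\ge\lambda J^2/(J+\lambda)$ when $n<J$, and this is trivially true when $n\ge J$. Hence
$$R_{\rm solve}\ge\sqrt{\frac{\lambda J}{1+\lambda/J}}-\sqrt J-1.$$
This gives the leading constant. It also gives the stated order once $J$ and $\ell$ exceed absolute constants. For bounded $J$ it is enough that $R_{\rm solve}\ge1$. This holds because, without a query, one cannot tell whether all $f_j$ vanish or all are the indicator of $\{0\}$. ∎

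### A.3 Comparisons

**Proof of Proposition 4.1.** Let $B=\sup_t|x_J^t|$. We have $B\ge x_J^0=1$, and we may assume $B<\infty$. Define $S_j(\zeta)=(1+\sum_{i\ge1}k_{j,i}\zeta^i)^{-1}$ and $S=\prod_jS_j$. As formal power series,
$$S_j(\zeta)=(1-\zeta)\sum_tr_j^t\zeta^t,\qquad S(\zeta)=(1-\zeta)\sum_tx_J^t\zeta^t.$$
These series converge in the unit disc, and $S(0)=1$.

Let $h=1/(8T)$ and consider the circle $|\zeta|=1-h$. On the whole circle, $|S|\le2B/h=16BT$. On the arc $|\arg\zeta|\le h$ we have $|1-\zeta|\le2h$, so
$$|S_j(\zeta)|\le2h\Big(T+\frac1{4h}\Big)=\frac34.$$
The arc is a fraction $h/\pi$ of the circle. Since $\log|S|$ is subharmonic,
$$0=\log|S(0)|\le-\frac h\pi J\log\frac43+\log(16BT).$$
The claim follows from $8\pi/\log(4/3)<88$. ∎

**Proof of Proposition 4.2.** Let $b_0,\dots,b_J$ be orthonormal and let $x_0=b_0$. Module $j$ computes $x_j=x_{j-1}-\theta_j(b_{j-1}-b_j)$ and has local loss $\frac12\langle b_{j-1},x_j\rangle^2$. Exact training on input $x$ returns
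$$K_jx=x-\langle b_{j-1},x\rangle(b_{j-1}-b_j).$$
Thus $x_j^*=b_j$ and $\mathcal K_T\subset\operatorname{span}(b_0,\dots,b_T)$. For $T<J$ we get $\operatorname{dist}(x_J^*,\mathcal K_T)=1$. Lemma A.1, applied to the family of rotated copies of this instance, proves the claim. ∎
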